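# Error accumulation in concave penalized likelihood for large portfolio allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to allocate a large portfolio is to estimate the integrated volatility matrix from high-frequency prices and then fit a sparse inverse by penalized Gaussian likelihood. The penalty is meant to keep small entrywise errors from accumulating. We show that, when weak nonzero entries are allowed, no concave penalty applied equally to all off-diagonal entries guarantees this. The result covers the lasso, SCAD, MCP, bridge and $\ell_0$ penalties. Fix $0<\alpha<1/6$ and consider the average realized volatility matrix of $n$ noisy observations on polynomially many assets, $p\ge n^{1/3+\alpha}$. We construct a single model in which every coordinatewise minimizer, for every such penalty, is inconsistent in spectral norm. For SCAD, so is every stationary point. The volatility matrix is close to the identity, it and its inverse have at most $n^\alpha$ nonzero entries per row, and the noise variances are bounded but unequal. We also study the SCAD reweighting algorithm, started from zero and tuned at a large multiple of the entrywise error. In a bounded-degree example where equal weights are optimal, its portfolio has relative excess variance at least of order $p^{1-\alpha}n^{-1/3}$, at every iteration and under every gross-exposure bound.

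**Keywords and phrases:** Portfolio allocation, High-frequency data, Precision matrix, Folded concave penalty, Spectral norm, Inconsistency.

## 1. INTRODUCTION

The minimum variance portfolio of Markowitz [15] is determined by the inverse $\Omega$ of the volatility matrix $\Sigma$. With many assets, accurate estimates of the individual entries of $\Sigma$ do not ensure a good portfolio, because the errors can add up. One response is to constrain the weights (Jagannathan and Ma [9]; Fan, Li and Yu [6]). Another is to regularize the matrix.

High-frequency data provide accurate entries over short periods. Building on the two-scale estimator of Zhang, Mykland and Aït-Sahalia [22], Wang and Zou [19] introduced the average realized volatility matrix (ARVM) and regularized it by thresholding. Zou, Wang and Wu [24] instead inserted the ARVM into a Gaussian likelihood with the SCAD penalty of Fan and Li [5], in order to obtain a sparse estimate of $\Omega$. Their stated aim was to reduce error accumulation in large portfolios. Their theorem on the existence of a consistent local optimizer does not track the number of assets, so it leaves open whether this aim is met.

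Existing high-dimensional theory does not settle the question. Write $\lambda$ for the order of the entrywise error. Rothman et al. [18] and Lam and Fan [12] obtain spectral norm bounds of order $\lambda\sqrt s$, where $s$ counts the nonzero entries in the *whole* matrix. The bounds of Koike [11] for high-frequency data also involve $s$. Bounds in terms of the number $d$ of nonzero entries *per row* are known for the lasso under an irrepresentability condition (Ravikumar et al. [17]; see also [2, 10]). Nonconvex penalties remove that condition when the nonzero entries are large enough (Fan, Xue and Zou [7]; Loh and Wainwright [14]). The columnwise estimator of Cai, Liu and Luo [3] needs neither assumption. It is natural to expect that a well-chosen penalty would give the likelihood the same property. The negative results of Meinshausen [16] and Heinävaara et al. [8] concern graph selection by the lasso and do not exclude this.

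This article shows that no concave entrywise penalty has the property. There are three results.

1. Suppose that the penalty level $\lambda$ exceeds a constant multiple of the entrywise error, $s$ is large and $\lambda\sqrt s$ is small. Then the worst-case spectral error of the best solution is of exact order $\lambda\sqrt s$, even if $d\le s^\alpha$ (Theorem 3.1). Solutions are defined in Section 2.2 and include all global and coordinatewise minimizers.
2. For the ARVM with polynomially many assets, $p\ge n^{1/3+\alpha}$, one sparse model with unequal noise variances defeats all these penalties simultaneously (Theorem 3.2). No rule for choosing the tuning parameter, or even the shape of the penalty, restores consistency there.
3. For the algorithm of [24], started from zero and tuned above a constant multiple of the entrywise error, the portfolio variance can exceed the optimum by a polynomial factor. This happens with $d$ bounded and with short sales prohibited (Theorem 3.3).

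Section 2 describes the estimators and Section 3 states the theorems. Section 4 constructs the markets on which they rest. Section 5 discusses their scope, and the Appendix contains the proofs.

## 2. METHODS

Let the log prices $X(t)\in\mathbb R^p$ follow an Itô process on $[0,1]$ with integrated volatility matrix $\Sigma=\Omega^{-1}$. A positive definite estimate $\Theta$ of $\Omega$ and a gross-exposure bound $c\in[1,\infty]$ give the portfolio

$$w_c(\Theta)=\arg\min\{w^\top\Theta^{-1}w:\ w^\top\mathbf 1=1,\ \|w\|_1\le c\}.$$

The value $c=1$ prohibits short sales. The relative excess variance is

$$\mathcal E_c(\Theta)=\frac{w_c(\Theta)^\top\Sigma\,w_c(\Theta)}{w_c(\Omega)^\top\Sigma\,w_c(\Omega)}-1 .$$

If $\Theta\mathbf 1$ has positive entries, then $w_c(\Theta)=\Theta\mathbf 1/\mathbf 1^\top\Theta\mathbf 1$ for every $c$. In particular, if $\Sigma\mathbf 1=\mathbf 1$, equal weights are optimal and

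$$\mathcal E_c(\Theta)=p\,\{w_c(\Theta)-\mathbf 1/p\}^\top\Sigma\,\{w_c(\Theta)-\mathbf 1/p\}.\tag{1}$$

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\|\cdot\|_1$ is the largest absolute column sum, and $|\cdot|_\infty$ is the largest absolute entry.

### 2.1 Average realized volatility matrix

We observe $Y_l=X(l/n)+\varepsilon_l$ for $0\le l\le n$. On this common grid the ARVM of [19] is, up to end effects,

$$S=\frac1K\sum_{l=K}^n(Y_l-Y_{l-K})(Y_l-Y_{l-K})^\top-\frac{2(n-K+1)}{K}\operatorname{diag}(\hat\eta_i),\tag{2}$$

where $K=\lceil n^{2/3}\rceil$ and $\hat\eta_i=(2n)^{-1}\sum_{l=1}^n(Y_{l,i}-Y_{l-1,i})^2$. Under the conditions of Section 3, its largest entrywise error is $O_P(e_n)$ with $e_n=n^{-1/6}\sqrt{\log n}$.

### 2.2 Regularization

A *penalty* is any nondecreasing concave function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. It may jump at zero. For a symmetric input $S$, the objective is

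$$F(\Theta)=-\log\det\Theta+\operatorname{tr}(S\Theta)+\sum_{i\ne j}\rho(|\Theta_{ij}|),\tag{3}$$

with $F=+\infty$ outside the positive definite cone. Adapting the threshold level of Zhang and Zhang [21], we define the *level* of $\rho$ as

$$\lambda=\inf_{t>0}\{\rho(t)/t+t/4\}.$$

This is the usual tuning parameter for the lasso, for SCAD with its standard shape parameter 3.7, and for the $\ell_0$ penalty $\lambda^2 1\{t>0\}$.

We call a positive definite $\Theta$ a *solution* if either of the following holds.

- (a) Changing one entry, together with its mirror image, by at most $1/10$ cannot decrease $F$.
- (b) The function $\rho(|t|)+t^2/2$ is convex and $\Theta$ is a stationary point of $F$.

Case (a) contains all global and coordinatewise minimizers. Case (b) contains all stationary points for the lasso, for SCAD, and for the MCP [20] with shape parameter at least one. For the $\ell_0$ penalty, local minimality alone would be too weak a notion, since the maximum likelihood estimate on any prescribed graph has it.

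Zou, Wang and Wu compute the SCAD estimator by the local linear approximation of Zou and Li [23] and Fan, Feng and Wu [4]:

$$\widehat\Omega^{(h+1)}=\arg\min_\Theta\Big\{-\log\det\Theta+\operatorname{tr}(S\Theta)+\sum_{i\ne j}\rho'(|\widehat\Omega^{(h)}_{ij}|)\,|\Theta_{ij}|\Big\}.\tag{4}$$

One of their two starting values is $\widehat\Omega^{(0)}=0$. For SCAD with tuning parameter $\lambda$, we use only that $0\le\rho'\le\lambda$ and that $\rho'=\lambda$ on $[0,\lambda]$.

## 3. ASYMPTOTIC PROPERTIES

Let $\mathcal U(p,d,\epsilon)$ be the set of $p\times p$ volatility matrices such that $\|\Sigma-I\|\le\epsilon$, $\|\Omega-I\|\le\epsilon$, and both $\Sigma$ and $\Omega$ have at most $d$ nonzero entries in each row. Throughout, fix $\alpha\in(0,1/6)$, $\epsilon\in(0,1/100]$ and an integer $\nu\ge1$. The constants in the theorems depend only on these.

The first theorem is deterministic. It applies to any realized volatility estimator and also to a sample covariance matrix.

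**Theorem 3.1.** *There are constants $c_0,\delta,s_0>0$ such that the following holds for every penalty with level $\lambda>0$ and every $s$ with $s_0\le s\le\delta^2/\lambda^2$.*

*(i) There are $p\le s$ and $\Sigma\in\mathcal U(p,s^\alpha,\epsilon)$, with $\Sigma\mathbf 1=\mathbf 1$ and at most $s$ nonzero entries in $\Omega$, such that whenever $|S-\Sigma|_\infty\le\delta\lambda$, every solution satisfies*

$$\|\widehat\Omega-\Omega\|\ge c_0\lambda\sqrt s .$$

*Every solution with $\|\widehat\Omega-\Omega\|\le1/40$ also satisfies $\mathcal E_c(\widehat\Omega)\ge c_0\lambda^2s$ for all $c\in[1,\infty]$.*

*(ii) Conversely, if $\|\Omega-I\|\le\epsilon$, $\Omega$ has at most $s$ nonzero entries and $|S-\Sigma|_\infty\le\lambda$, then some solution satisfies $\|\widehat\Omega-\Omega\|_F\le55\lambda\sqrt s$.*

Thus a fixed fraction of the error from the entire matrix can concentrate in one direction. The example in Theorem 3.1 depends on the penalty, and the level must dominate the entrywise error. The next theorem removes both restrictions under the following conditions.

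**(A1)** $X$ is a Brownian motion with covariance matrix $\Sigma$. The errors $\varepsilon_{l,i}\sim N(0,\eta_i)$ are independent of each other and of $X$, and $\eta_i\le\kappa$. The input $S$ is (2).

**(A2)** $n^{1/3+\alpha}\le p\le n^\nu$.

Condition (A1) is a special case of the model in [24], so a counterexample under (A1) is also one for that model.

**Theorem 3.2.** *There are constants $\kappa,c_0>0$ with the following property. For every sequence $p=p_n$ satisfying (A2), there are, for large $n$, matrices $\Sigma\in\mathcal U(p,n^\alpha,\epsilon)$ and noise variances $\eta_i\in\{1,\kappa\}$ such that, under (A1),*

$$P\Big(\|\widehat\Omega-\Omega\|\ge c_0\ \text{ for every penalty }\rho\text{ and every solution }\widehat\Omega\Big)\to1 .$$

The event covers all penalties at once. It therefore covers tuning by BIC, by cross-validation, or by an oracle that knows $\Omega$.

The estimation problem itself is easy. Hard thresholding of $S$ at a large multiple of $e_n$ keeps at most $d$ entries per row, and every entry then has error $O_P(e_n)$. Its inverse has spectral error $O_P(de_n)$, as in [1, 19], and this tends to zero for $d=n^\alpha$.

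For the algorithm (4) we can follow the error after it becomes large, and the degree can be bounded.

**Theorem 3.3.** *There are constants $d,p_0,\lambda_0,\delta,c_0>0$ such that, for $0<\lambda\le\lambda_0$ and $p_0\le p\le\lambda^{-\nu}$, some $\Sigma\in\mathcal U(p,d,\epsilon)$ with $\Sigma\mathbf 1=\mathbf 1$ has the following property. If $|S-\Sigma|_\infty\le\delta\lambda$, then all SCAD iterates (4) with tuning parameter $\lambda$ and $\widehat\Omega^{(0)}=0$ exist. For every $h\ge1$ and $c\in[1,\infty]$,*

$$\|\widehat\Omega^{(h)}-\Omega\|\ge c_0\lambda p^{(1-\alpha)/2},\qquad \mathcal E_c(\widehat\Omega^{(h)})\ge c_0\lambda^2p^{1-\alpha}.$$

Under (A1) and (A2), take $\lambda$ to be a large constant multiple of $e_n$ and apply the theorem with $7\nu$ in place of $\nu$. With probability tending to one, the relative excess variance is at least of order $p^{1-\alpha}n^{-1/3}$. In the same market it is zero for equal weights, and $O_P(e_n^2)$ for thresholding by (1) and Lemma A.3.

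## 4. MARKETS IN WHICH ERRORS ACCUMULATE

We first describe the mechanism informally. Assets are grouped into sectors, and sectors are arranged in two families of trees. Weak true edges join the leaves of the two families. The penalty acts nonlinearly on these edges and leaves an error with a rank-one component. Correlations along the trees combine many such components into a pattern one level higher. There the penalty acts nonlinearly again, and the process repeats. One family branches faster than the other, so the false edges eventually converge on a few assets.

### 4.1 Sectors

Let $\mathbb F$ be a finite field of characteristic two, and let $\mathbb H=\mathbb F_2\times\mathbb F$ as an additive group. Its characters take the values $\pm1$. Put $\sigma(x)=(-1)^{x_0}$, where $x_0$ is the first coordinate. Let $\Xi$ be the set of characters other than $1$ and $\sigma$, and let $m=|\Xi|$. For $\phi:\mathbb H\to\mathbb R$, write $\hat\phi(\xi)$ for the average of $\phi\xi$, and set $\phi^\circ=\sum_{\xi\in\Xi}\hat\phi(\xi)\xi$.

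Given an integer $r\ge3$, take the least $j$ with $|\mathbb F|^j\ge r$. Choose pairwise linearly independent linear forms $\ell_1,\dots,\ell_r$ on $\mathbb F^{j+1}$. A *sector* is a set of assets indexed by $\mathbb F_2\times\mathbb F^{j+1}$. Its size $a$ satisfies $r\le a\le2|\mathbb F|^2r$.

Put $\pi_\tau(x_0,x')=(x_0,\ell_\tau(x'))$ and $\xi_\tau=\xi\circ\pi_\tau$. The vectors $\mathbf 1$, $\sigma$ and $\xi_\tau$ ($\xi\in\Xi$, $\tau\le r$) in $\mathbb R^a$ are distinct characters, and hence orthogonal. Define the $a\times a$ matrix

$$[\phi]_\tau=\big(\phi(\pi_\tau(x+y))\big)_{x,y}=\hat\phi(1)\mathbf 1\mathbf 1^\top+\hat\phi(\sigma)\sigma\sigma^\top+\sum_{\xi\in\Xi}\hat\phi(\xi)\,\xi_\tau\xi_\tau^\top .$$

Each of its rows and columns has the same distribution of values as $\phi$.

### 4.2 Trees and links

Fix integers $L\ge2$ and $k\ge1$. At each depth $\ell=0,\dots,L$ there are two kinds of sectors.

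- An $A$-sector has a label $(t,u)\in\{1,\dots,r\}^\ell\times\Xi^\ell$. For $\ell<L$ its children are the $(t\tau,u\xi)$.
- A $B$-sector has a label $(t,u)\in\{1,\dots,r\}^L\times\Xi^\ell$. For $\ell<L$ its children are the $(t,u\xi)$.

This gives one $A$-tree and $r^L$ $B$-trees. Take $k$ copies of each tree, and let $A$ and $B$ denote the two resulting sets of assets. Together they contain at most $4ka(rm)^L$ assets.

Every copy of the $B$-sector $(t,u)$ at depth $\ell$ is *linked* to every copy of the $A$-sector $(t_1\cdots t_\ell,u)$. Such a link $e$ has *word* $u$ and *type* $\tau=t_{\ell+1}$, with type 1 at the leaves. For $\ell<L$ it has $m$ child links $e\xi$, which join children of its two sectors. For a matrix $M$ indexed by $A\times B$, let $M_e$ be its block on $e$.

### 4.3 The volatility matrix

Put $\epsilon_0=\min(\epsilon/2,10^{-3})$, and take coefficients with $|\gamma_{u\xi}|\le\epsilon_0^2$. Define $P$ on $A\times A$ and $Q$ on $B\times B$ by their only nonzero blocks, which run from parent to child within a tree:

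$$P_{(t,u),(t\tau,u\xi)}=\frac{\epsilon_0}{a}\,\xi_\tau\sigma^\top,\qquad Q_{(t,u),(t,u\xi)}=\frac{\gamma_{u\xi}}{\epsilon_0a}\,\xi_{t_{\ell+1}}\sigma^\top .$$

Set $\Sigma_A=I+P+P^\top$, $\Sigma_B=I+Q+Q^\top$, $\Sigma^0=\Sigma_A\oplus\Sigma_B$ and $\Omega^0=(\Sigma^0)^{-1}$.

Let $H$ be an $A\times B$ matrix supported on the leaf links, with blocks of the form $[\phi^\circ]_1$ and with $ka|H|_\infty\le\epsilon_0$. The market is defined by

$$\Omega=\Omega^0+\bar H,\qquad \bar H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.\tag{5}$$

**Lemma 4.1.** *(i) $\Omega^0$ is supported on pairs of equal or adjacent sectors. Also $\Sigma^0\mathbf 1=\Sigma\mathbf 1=\mathbf 1$, $\Sigma\in\mathcal U(p,a(rm+2k+2),\epsilon)$, and*

$$|\Sigma-\Sigma^0+\bar H|_\infty\le2ka|H|_\infty^2 .$$

*(ii) Let $M$ be supported on the links. Put $G=\Sigma_AM\Sigma_B$ and $\widetilde M_e=\sigma^\top M_e\sigma/a^2$. On a link $e$ with word $u$ and type $\tau$,*

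$$G_e=M_e+\sum_{\xi\in\Xi}\gamma_{u\xi}\widetilde M_{e\xi}\,\xi_\tau\xi_\tau^\top+f_e\,\sigma\sigma^\top,\qquad f_{e\xi}=\gamma_{u\xi}\,\frac{\xi_\tau^\top M_e\xi_\tau}{a^2}.\tag{6}$$

*The sum is absent at the leaves, and $f_e=0$ at the roots. Outside the links, $|G_{ij}|\le3\epsilon_0M^*$, where $M^*$ is the largest root mean square of a row or column of a block $M_e$.*

*(iii) Let $\Sigma_*$ be $\Sigma_A$ or $\Sigma_B$. Suppose that $\Delta$ vanishes between sectors at tree distance greater than some $\ell_0\ge1$, and put $V=\Sigma_*\Delta\Sigma_*$. Between such sectors, $|V_{ij}|\le3\epsilon_0|V|_\infty$.*

## 5. DISCUSSION AND CONCLUSIONS

For the likelihood (3), sparsity of each row does not prevent error accumulation. In the worst case the error is governed by the total number of edges. Replacing the lasso by a nonconvex penalty, or by best subset selection, does not change this. Theorem 3.3 also shows that a ban on short sales need not protect the investor, since the mistaken positions there are all long.

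The results have several limits.

- The examples contain nonzero entries of order $\lambda$. They are therefore compatible with oracle theorems that assume a minimum signal strength.
- The constants are very unfavorable. We do not claim that the effect is visible in a portfolio of a hundred stocks.
- Theorem 3.2 uses a large ratio of noise variances to rule out very small penalties.
- Divergence of the portfolio variance is proved only for the algorithm (4).
- Penalties with entry-specific weights from an external pilot estimator, and penalties that couple the entries of a row, are not covered.

A likelihood method with a uniform guarantee over $\mathcal U(p,n^\alpha,\epsilon)$ must therefore depart from the form (3), for instance in one of the last two ways.

## APPENDIX A. PROOFS

### A.1 Proof of Lemma 4.1

(i) Each tree edge contributes to $\Sigma^0-I$ a term $g(vv'^\top+v'v^\top)$ with $|g|\le\epsilon_0$. Here $v$ is some $\xi_\tau/\sqrt a$ in the parent sector and $v'$ is $\sigma/\sqrt a$ in the child sector. Over all edges these vectors are orthonormal and orthogonal to $\mathbf 1$. Hence $\Sigma^0$ can be inverted edge by edge, which gives the support of $\Omega^0$.

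The range of $\bar H$ lies in the span of the vectors $\xi_1$ in leaf sectors. It is thus orthogonal to all the vectors above and to $\mathbf 1$. It follows that

$$\Sigma=\Sigma^0+(I+\bar H)^{-1}-I .$$

The matrix $\bar H$ is block diagonal with blocks of size at most $2ka$, and $\|\bar H\|_1\le ka|H|_\infty\le\epsilon_0$. The remaining claims follow from the Neumann series.

(ii) Expand $(I+P+P^\top)M(I+Q+Q^\top)$. Only $M$, $PMQ^\top$ and $P^\top MQ$ join sectors of equal depth, and they give the three terms of (6). The first two are supported on links.

Within one tree, a row or column of $M$ meets at most one sector. The entries of $P$ and $Q$ are at most $\epsilon_0/a$ in absolute value. Hence the entries of $(P+P^\top)M$, $M(Q+Q^\top)$ and $MQ^\top$ are bounded by $\epsilon_0M^*$. Since $\|P\|_1,\|Q\|_1\le\epsilon_0$, the entries of $(P+P^\top)MQ$ and $P^\top MQ^\top$ are bounded by $\epsilon_0^2M^*$.

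(iii) Between different trees $V$ vanishes. Let $g_1,g_2$ be sectors of one tree at distance greater than $\ell_0$, and let $g_1',g_2'$ be their neighbors on the path joining them. We write $\Sigma$ for $\Sigma_*$.

By the orthogonality in (i), the block row $\Sigma_{g_1\cdot}-\Sigma_{g_1g_1'}\Sigma_{g_1'\cdot}$ is supported on $g_1$ and its neighbors other than $g_1'$. The same holds at $g_2$, and $\Delta$ vanishes between these two supports. Therefore

$$V_{g_1g_2}=\Sigma_{g_1g_1'}V_{g_1'g_2}+V_{g_1g_2'}\Sigma_{g_2'g_2}-\Sigma_{g_1g_1'}V_{g_1'g_2'}\Sigma_{g_2'g_2}.$$

Each block of $\Sigma$ in this formula has absolute row and column sums at most $\epsilon_0$. ∎

### A.2 Stability of solutions

Put $\mathcal B=\{\Theta:\|\Theta-I\|\le1/25\}$. Call $(\theta,z)\in\mathbb R^2$ a *stable pair* if

$$\rho(|\theta+t|)\ge\rho(|\theta|)+zt-t^2/4\qquad\text{for all }t\in\mathbb R .$$

**Lemma A.1.** *(i) The pair $(0,z)$ is stable when $|z|\le\lambda$, and every stable pair has $|z|\le\lambda$.*

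*(ii) Every real $y$ equals $\theta+2z$ for some stable pair, with $z\ge0$ if $y\ge0$.*

*(iii) If $\Theta\in\mathcal B$ is a solution, then $Z=\Theta^{-1}-S$ has zero diagonal, and for $i\ne j$,*

$$\rho(|\Theta_{ij}+t|)\ge\rho(|\Theta_{ij}|)+Z_{ij}t-0.6t^2\qquad(|t|\le0.09).\tag{7}$$

*If also $\lambda\le1/50$, then $|Z|_\infty\le3\lambda$.*

*Proof.* (i) The first claim is the definition of $\lambda$. For the second, use the subadditivity $\rho(|\theta+t|)\le\rho(|\theta|)+\rho(|t|)$ and take $t$ with the sign of $z$.

(ii) Let $\theta$ minimize the lower semicontinuous function $\rho(|t|)+(t-y)^2/4$, and put $z=(y-\theta)/2$. Minimality is exactly stability. If $y\ge0$ then $\theta\le y$, because $\rho$ is nondecreasing.

(iii) The diagonal is unpenalized, so $Z_{ii}=0$. In case (b), inequality (7) follows from convexity. In case (a), put $W=\Theta^{-1}$. Adding $t$ to the entries $(i,j)$ and $(j,i)$ multiplies $\det\Theta$ by $(1+t\mu_+)(1+t\mu_-)$, where

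$$\mu_\pm=W_{ij}\pm(W_{ii}W_{jj})^{1/2},\qquad|\mu_\pm|\le\|W\|\le1/0.96 .$$

Since $-\log(1+x)\le-x+x^2/\{2(1-|x|)\}$, the term $-\log\det\Theta$ changes by at most $-2tW_{ij}+1.2t^2$. This gives (7).

Subadditivity then yields $|Z_{ij}|\le2.4\{\rho(t)/t+t/4\}$ for $0<t\le0.09$. When $\lambda\le1/50$, the infimum defining $\lambda$ is approached in this range. ∎

**Lemma A.2.** *Let $\mathcal I$ be a set of assets with $|S_{ij}|\le\lambda$ for $i\in\mathcal I$, $j\notin\mathcal I$. Let $\Theta^\dagger\in\mathcal B$ be indexed by $\mathcal I$, with inverse $W^\dagger$. Put $R_{ii}=|W^\dagger_{ii}-S_{ii}|$. For $i\ne j$, suppose that both coordinates of $(\Theta^\dagger_{ij},W^\dagger_{ij}-S_{ij})$ are within $R_{ij}\le0.01$ of those of a stable pair. Then every solution $\Theta\in\mathcal B$ satisfies*

$$\|\Theta_{\mathcal I\mathcal I}-\Theta^\dagger\|_F\le60\|R\|_F .$$

*Proof.* Put $W=\Theta^{-1}$. Extend $W^\dagger$ to $W^\dagger\oplus W_{\mathcal I^c\mathcal I^c}$, and extend $\Theta^\dagger$ to the inverse of this matrix, which lies in $\mathcal B$. Put $D=\Theta-\Theta^\dagger$ and $V=W-W^\dagger=-WDW^\dagger$. Then

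$$\operatorname{tr}(VD)\le-0.92\|D\|_F^2,\qquad\|V\|_F\le1.09\|D\|_F .$$

For $i\ne j$ in $\mathcal I$, add (7) to the defining inequality of the nearby stable pair. This gives

$$(V_{ij}+R'_{ij})(D_{ij}+R''_{ij})\ge-0.85(D_{ij}+R''_{ij})^2$$

with $|R'_{ij}|,|R''_{ij}|\le R_{ij}$. The same inequality holds for the other entries:

- On the diagonal of $\mathcal I$, take $R'_{ii}=-V_{ii}$ and $R''_{ii}=0$.
- Between $\mathcal I$ and $\mathcal I^c$, take zero remainders, since $(0,-S_{ij})$ is stable.
- Within $\mathcal I^c$, take zero remainders, since $V_{ij}=0$.

Summing over all entries gives

$$0.07\|D\|_F^2\le3.79\|D\|_F\|R\|_F+1.85\|R\|_F^2,$$

and the bound follows. ∎

**Lemma A.3.** *If $\Theta,\Theta^\dagger\in\mathcal B$ and $\Theta^\dagger\mathbf 1$ has positive entries, then $\sqrt p\,\|w_c(\Theta)-w_c(\Theta^\dagger)\|\le2\|\Theta-\Theta^\dagger\|$.*

*Proof.* Call the portfolios $w,w^\dagger$ and the inverses $W,W^\dagger$. Optimality gives $(w^\dagger-w)^\top Ww\ge0$ and $(w^\dagger-w)^\top W^\dagger w^\dagger=0$. Hence

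$$(w-w^\dagger)^\top W(w-w^\dagger)\le(w^\dagger-w)^\top(W-W^\dagger)w^\dagger .$$

Now use $W\succeq I/1.04$, $\|W-W^\dagger\|\le1.09\|\Theta-\Theta^\dagger\|$ and $\|w^\dagger\|\le1.09/\sqrt p$. ∎

### A.3 Proof of Theorem 3.1

We prove (i) in a form that also serves for Theorem 3.2. The market will depend only on numbers

$$\theta>0,\qquad z\in[0,\theta/2],\qquad s\ge s_0,\qquad\text{with }\theta\sqrt s\le5\delta .$$

We show that the conclusion holds for every penalty such that

$$\theta/5\le\lambda\le\theta\quad\text{and some stable pair is within }\delta\lambda\text{ of }(\theta,z)\text{ in both coordinates.}\tag{8}$$

For the spectral bound, the market may be one block $\mathcal I$ of a larger block diagonal model with $\|\Omega-I\|\le\epsilon$. We then need $|S_{ij}-\Sigma_{ij}|\le\delta\lambda$ only for $i\in\mathcal I$ and all $j$. Part (i) follows, since Lemma A.1 with $y=4\lambda$ gives a stable pair with $\theta\in[2\lambda,4\lambda]$ and $z\in[0,\lambda]$.

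*Step 1: the market.* Include each point of $\{\sigma=1\}\subset\mathbb H$ in a random set independently with probability $3/200$. Let $\chi$ be the indicator of this set. By Hoeffding's inequality and a union bound, for large $|\mathbb F|$ there is a realization with

$$q:=\hat\chi(1)=\hat\chi(\sigma)\in[1/200,1/100],\qquad\max_{\xi\in\Xi}|\hat\chi(\xi)|\le\epsilon_0^2/400 .$$

Fix it, and fix $L>2/\alpha$. Below, $C$ denotes constants depending only on $m$ and $L$. The constants $\delta$, $k$ and then $s_0$ are chosen in Step 4.

Let $r$ be the largest integer for which $N:=k^2a^2(rm)^L\le s/3$. Then $N\ge s/C$, and $r\to\infty$ as $s\to\infty$. Also $ka\theta\le5\delta(rm)^{-L/2}\le1/r$. Define recursively

$$b_\emptyset=\frac{1+z/\theta}{1-2q},\qquad b_{u\xi}=\frac{1+z/\theta-b_u\hat\chi(\xi)^2/q}{1-2q},\qquad\gamma_{u\xi}=-\frac{b_u\hat\chi(\xi)}{q}.\tag{9}$$

By induction $0\le b_u\le2$, so $|\gamma_{u\xi}|\le\epsilon_0^2$. On a leaf link with word $u$, put $H_e=\theta b_u[\chi^\circ]_1$. Define $\Omega$ by (5).

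The links contain at most $2N$ entries of $A\times B$, of which $N$ are at the leaves. Pairs of equal or adjacent sectors contain at most $12N/k$ entries. For $k\ge12$, the matrix $\Omega$ therefore has at most $s$ nonzero entries, and so $p\le s$. For large $s_0$, the row bound in Lemma 4.1(i) is at most $Cr^2\le s^\alpha$.

*Step 2: an approximate solution.* Let $M_e=\theta[\chi]_\tau$ on every link of type $\tau$, at every depth. Put $G=\Sigma_AM\Sigma_B$ and $J=M\Sigma_BM^\top$. The matrices

$$\Theta^\dagger=\begin{pmatrix}\Sigma_A^{-1}+J&M\\M^\top&\Sigma_B^{-1}\end{pmatrix},\qquad W^\dagger=\begin{pmatrix}\Sigma_A&-G\\-G^\top&\Sigma_B+\Sigma_BM^\top G\end{pmatrix}$$

are inverse to each other. Since $\|M\|\le\theta\sqrt{2N}\le5\delta$, we have $\Theta^\dagger\in\mathcal B$ for small $\delta$.

In (6) we have $\widetilde M_e=\theta q$ and $f_{e\xi}=-\theta b_u\hat\chi(\xi)^2/q$. Hence on every link, including the leaves,

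$$(H-G)_e=[-\theta\chi+\theta b_u\chi^\circ-f_e\sigma]_\tau,\qquad\chi^\circ=\chi-q(1+\sigma).$$

By (9), this equals exactly $z$ wherever $M_{ij}=\theta$. At the other entries of a link its absolute value is at most $(4q+\epsilon_0^2)\theta$. Outside the links, $|G_{ij}|\le3\epsilon_0\theta$. Both bounds are at most $\lambda/4$.

We also have $|G|_\infty\le2\theta$, $\|M\|_1\le ka\theta\le1/r$ and $\|\Sigma_B\|_1\le m+2$. With Lemma 4.1(i), these give

$$|\Sigma_BM^\top G|_\infty+|\Sigma-\Sigma^0+\bar H|_\infty\le C\lambda/r .$$

The matrix $J$ is supported on pairs of $A$-sectors, possibly in different copies, whose labels are equal or adjacent. These contain at most $6N$ entries. At most $6N/r$ of them involve no leaf. If $i$ is in a leaf, row $i$ of $M$ has absolute sum at most $ka\theta$, so $|J_{ij}|\le C\lambda/r$.

*Step 3: the residual.* For small $\delta$ and large $r$, the entries fall into three classes in Lemma A.2.

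1. Entries between equal or adjacent sectors, and entries in the support of $J$ that involve no leaf. There are at most $12N/k+6N/r$ of these. Here $|W^\dagger_{ij}-S_{ij}|\le\lambda$, so Lemma A.1(i) and (ii) allow $R_{ij}\le2\lambda$.
2. The nonzero entries of $M$ and $M^\top$, and the rest of the support of $J$. There are at most $10N$ of these. For the former use the pair in (8), and for the latter use $(0,W^\dagger_{ij}-S_{ij})$. This gives $R_{ij}\le C(\delta+1/r)\lambda$.
3. All other entries. Here $\Theta^\dagger_{ij}=0$ and $|W^\dagger_{ij}-S_{ij}|\le\lambda$, so $R_{ij}=0$.

Thus every solution $\widehat\Omega\in\mathcal B$ satisfies

$$\|\widehat\Omega_{\mathcal I\mathcal I}-\Theta^\dagger\|\le C(\delta+k^{-1/2}+r^{-1/2})\,\lambda\sqrt N.\tag{10}$$

*Step 4: distance from the truth.* Put $\beta=kaq\theta\le1/r$, and write $p$ for $|\mathcal I|$. The vector $\Theta^\dagger\mathbf 1$ equals $1+\beta$ on $B$. It equals $1+(1+\beta)\beta r^{L-\ell}$ on the $A$-sectors of depth $\ell$. Its entries are positive and sum to at most $(1+3\beta)p$.

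The $A$-roots contain $ka$ assets, and $p\le4ka(rm)^L$. Put $\Lambda=qm^{-L}\theta\sqrt N$. Using only the root coordinates and $\Omega_{\mathcal I\mathcal I}\mathbf 1=\mathbf 1$, we obtain

$$\|\Theta^\dagger-\Omega_{\mathcal I\mathcal I}\|\ge\frac{\sqrt{ka}\,\beta r^L}{\sqrt p}\ge\frac\Lambda2,\qquad\sqrt p\,\|w_c(\Theta^\dagger)-\mathbf 1/p\|\ge\frac\Lambda8 .$$

Choose $\delta$ small, $k$ large and then $s_0$ large, so that the right side of (10) is at most $\Lambda/32$. Every solution in $\mathcal B$ then has spectral error at least $\Lambda/4\ge c_0\lambda\sqrt s$. A solution outside $\mathcal B$ has error at least $0.03$, which is larger than $c_0\lambda\sqrt s$ for small $c_0$.

If $\mathcal I$ contains all assets and $\|\widehat\Omega-\Omega\|\le1/40$, then $\widehat\Omega\in\mathcal B$. Lemma A.3 and (1) give $\mathcal E_c(\widehat\Omega)\ge0.99(\Lambda/16)^2$. This proves (i).

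*Step 5: part (ii).* The argument follows [12, 18]. Minimize $F$ over $\|\Theta-\Omega\|\le1/4$ and put $\Delta=\Theta-\Omega$. On this set $\|\Theta\|\le1.26$, so

$$0\ge F(\Theta)-F(\Omega)\ge0.31\|\Delta\|_F^2-\lambda\sum_{i,j}|\Delta_{ij}|+\sum_{i\ne j}\{\rho(|\Theta_{ij}|)-\rho(|\Omega_{ij}|)\}.$$

Where $\Omega_{ij}=0$, use $\rho(t)-\lambda t\ge-t^2/4$. For the other entries, pick $t_0$ with $\rho(t_0)/t_0+t_0/4\le2\lambda$. Concavity and monotonicity give $\rho(t)\le2\lambda\max(t,t_0)\le2\lambda t+16\lambda^2$. With subadditivity, this yields

$$0.06\|\Delta\|_F^2\le3\lambda\sqrt s\,\|\Delta\|_F+16\lambda^2s .$$

Hence $\|\Delta\|_F\le55\lambda\sqrt s$. For $\delta\le1/400$, all moves allowed in (a) stay in the constraint set, so $\Theta$ is a solution. ∎

### A.4 Proof of Theorem 3.2

*Step 1: entrywise errors.* Let $y_i$ be the vector with entries $K^{-1/2}(Y_{l,i}-Y_{l-K,i})$, $K\le l\le n$. Then

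$$\operatorname{Cov}(y_i,y_j)=\Sigma_{ij}T_1+1\{i=j\}\,\eta_iT_2 .$$

The matrix $T_1$ has entries $(K-|l-l'|)_+/(nK)$. The matrix $T_2$ has $2/K$ on the diagonal and $-1/K$ at lag $K$. Both have Frobenius norm $O(n^{-1/6})$ and spectral norm $O(n^{-1/3})$. Moreover $\operatorname{tr}T_1=1+O(n^{-1/3})$, and $\|T_2\|_F^2\ge2n^{-1/3}$ for large $n$.

For $y\sim N(0,\Gamma)$, Lemma 1 of Laurent and Massart [13] gives

$$P\big(\,|\,\|y\|^2-\operatorname{tr}\Gamma\,|>2\|\Gamma\|_F\sqrt x+2\|\Gamma\|x\big)\le2e^{-x}.$$

Apply this with $x=(2\nu+1)\log n$ to the vectors $y_i/\sqrt{1+\eta_i}\pm y_j/\sqrt{1+\eta_j}$, and to the first differences defining $\hat\eta_i$. The latter application gives $|\hat\eta_i-\eta_i|\le C(1+\eta_i)\sqrt{\log n/n}$. With probability tending to one, therefore,

$$|S_{ij}-\Sigma_{ij}|\le C_\nu\sqrt{(1+\eta_i)(1+\eta_j)}\;e_n\qquad\text{for all }i,j,\tag{11}$$

where $C_\nu$ depends only on $\nu$.

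*Step 2: the model.* Take $c_0,\delta,s_0$ from Section A.3, and put

$$\lambda_-=\sqrt\alpha\,\kappa e_n/6,\qquad\lambda_+=\min\{\epsilon,\ \delta/(5\sqrt{s_0})\}.$$

Choose a geometric grid of values $\theta\in[\lambda_-,5\lambda_+]$ and an arithmetic grid of values $z/\theta\in[0,1/2]$. By Lemma A.1, a grid with $O(\log n)$ points suffices for every penalty with level in $[\lambda_-,\lambda_+]$ to satisfy (8) at some grid point.

Let $\Sigma$ be the direct sum of three parts.

- For each grid point, include the market of Section A.3 with $s=\delta^2/\theta^2$.
- Include two assets with unit variances and correlation $\lambda_+/2$.
- Let all remaining assets be independent with unit variance.

The first two parts contain $O(n^{1/3}\log n)$ assets, and we give them $\eta_i=1$. The third part contains at least $p/2$ assets, and we give it $\eta_i=\kappa$. For large $n$ we have $\Sigma\in\mathcal U(p,n^\alpha,\epsilon)$.

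Choose $\kappa$ so large that $C_\nu\sqrt{2(1+\kappa)}\le\delta\sqrt\alpha\,\kappa/6$. By (11), all errors in the rows of the first two parts are then at most $\delta\lambda_-$. Solutions outside $\mathcal B$ have error at least $0.03$, so we consider only solutions in $\mathcal B$.

*Step 3: levels $\lambda\ge\lambda_-$.* If $\lambda\le\lambda_+$, Section A.3 gives an error of at least $c_0\delta/5$. If $\lambda>\lambda_+$, apply Lemma A.2 to the two correlated assets with $\Theta^\dagger=I$. Their estimated off-diagonal entry is $O(e_n)$, uniformly in $\rho$. The true entry is at least $\lambda_+/2$ in absolute value.

*Step 4: levels $\lambda<\lambda_-$.* Fix an asset $i$ in the third part, and put $\Gamma=T_1+\kappa T_2$. Given $y_i$, the entries $S_{ij}$ for the other assets $j$ in that part are independent $N(0,v)$ variables, where $v=y_i^\top\Gamma y_i$. We have

$$Ev=\|\Gamma\|_F^2\ge2\kappa^2n^{-1/3},\qquad\operatorname{Var}v\le2\|\Gamma\|^2\|\Gamma\|_F^2=O(n^{-1}).$$

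So $v\ge\kappa^2n^{-1/3}$ with probability tending to one. For large $n$, a standard normal variable exceeds $\sqrt{\alpha\log n}$ with probability at least $n^{-\alpha/2}/\log n$. With probability tending to one, at least $n^{1/3+\alpha/3}$ of these entries therefore exceed $\sqrt\alpha\,\kappa e_n=6\lambda_-$.

By Lemma A.1(iii), the corresponding entries of $\widehat\Omega^{-1}$ exceed $3\lambda_-$. Thus

$$\|\widehat\Omega^{-1}\|^2\ge9\lambda_-^2n^{1/3+\alpha/3}\to\infty,$$

so no solution lies in $\mathcal B$. None of the events used above depends on $\rho$, and the theorem follows. ∎

### A.5 Proof of Theorem 3.3

*Step 1: the market.* Choose the values of $\phi$ on $\mathbb H$ independently. Where $\sigma=-1$, take $1.8$ with probability $2/5$ and $-1.2$ otherwise. Where $\sigma=1$, take $\pm1.5$ with equal probabilities. Put $\psi=\operatorname{sgn}\phi$. For large $|\mathbb F|$, Hoeffding's inequality gives a realization in which all Fourier coefficients of $\phi$ are at most $\epsilon_0^2/20$ in absolute value, and

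$$\hat\psi(\sigma)\ge0.09,\qquad\hat\psi(1)\le-0.09 .$$

Take $k=1$, $H_e=\lambda[\phi^\circ]_1$ and $\gamma_{u\xi}=\gamma_\xi=\hat\phi(\xi)/\hat\psi(\sigma)$. Then $|\gamma_\xi|\le\epsilon_0^2$, and $\sum_\xi\gamma_\xi^2\le400$ by Parseval's identity.

Fix $r\ge3$ with $\log r/\log(rm)\ge1-\alpha/2$, and put $\delta=1/\{500(m+1)\}$. Let $L$ be the largest integer with $4a(rm)^L\le p$. Make any remaining assets independent with unit variance, and count each in $B$ as a one-asset tree without links.

From now on, $C$ and the constants in $O(\cdot)$ depend only on $m,r,\nu$, and $\lambda$ is small in terms of them. Matrix remainders are entrywise. We have $r^L\ge p^{1-\alpha/2}/C$. By Lemma 4.1(i) the degree is bounded, and

$$|S-\Sigma^0+\bar H|_\infty\le2\delta\lambda,\qquad|S-\Sigma^0|_\infty\le2\lambda .$$

Let $\mathcal Z$ be the symmetric set consisting of

- the unlinked pairs between $A$ and $B$;
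- the pairs in $B$ whose sectors are neither equal nor adjacent;
- the pairs in $A$ whose sectors are at distance greater than $2\nu+1$.

Call symmetric off-diagonal weights $\lambda_{ij}\in[0,\lambda]$ *admissible* if they equal $\lambda$ on $\mathcal Z$ and between $A$ and $B$. We analyze (4) with arbitrary admissible weights.

*Step 2: a deterministic claim.* Suppose that $\Theta\succ0$ vanishes on $\mathcal Z$, and that $E=\Theta^{-1}-\Sigma^0$ satisfies $|E|_\infty\le4\lambda$. We claim that $|E_{ij}|\le\lambda/2$ on $\mathcal Z$.

With $\Delta=\Theta-\Omega^0$,

$$\Sigma^0\Delta+E\Omega^0=-E\Delta.\tag{12}$$

Every column therefore satisfies $|\Delta_j|_\infty\le C\lambda(1+\|\Delta_j\|_1)$. For $j\in B$ the column has boundedly many nonzero entries, so $\|\Delta_j\|_1\le C\lambda$. Put $M=\Theta_{AB}$ and $G=\Sigma_AM\Sigma_B$. Multiplying the $B$-columns of (12) on the right by $\Sigma_B$ gives

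$$E_{AB}=-G+O(\lambda^2),\qquad E_{BB}=-\Sigma_B\Delta_{BB}\Sigma_B+O(\lambda^2).\tag{13}$$

Lemma 4.1(iii) now proves the claim within $B$.

Next, $|G|_\infty\le5\lambda$ and $|f_e|\le\epsilon_0^2M^*$. Taking the $\sigma\sigma^\top$ component of (6) gives $|\widetilde M_e|\le5\lambda+\epsilon_0^2M^*$. By orthogonality, the rows and columns of the sum in (6) have root mean square at most $20\max_e|\widetilde M_e|$. Hence $M^*\le105\lambda+21\epsilon_0^2M^*$, and so

$$M^*\le110\lambda.\tag{14}$$

Lemma 4.1(ii) gives $|G_{ij}|\le\lambda/3$ outside the links. This proves the claim between $A$ and $B$.

Within $A$, the Schur complement formula gives $(\Sigma_A+E_{AA})^{-1}=\Theta_{AA}-J$, where

$$J=M\Theta_{BB}^{-1}M^\top=\sum_{i\ge0}M(-\Sigma_B\Delta_{BB})^i\,\Sigma_BM^\top .$$

The terms with $i\le\nu$ vanish on $\mathcal Z$. We have $\|M\|_1\le C\lambda$, $\|M^\top\|_1\le C\lambda r^L$ and $r^L\le\lambda^{-\nu}$. The sum $J'$ of the other terms therefore satisfies $\|J'\|_1\le C\lambda^3$. Thus

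$$(\Sigma_A+E_{AA})^{-1}-\Sigma_A^{-1}=\Delta'-J',$$

where $\Delta'$ vanishes on $\mathcal Z$ and so has boundedly many nonzero entries per column. Apply the argument following (12) to this smaller matrix. It gives

$$\|\Theta_{AA}-J-\Sigma_A^{-1}\|_1\le C\lambda,\qquad E_{AA}=-\Sigma_A\Delta'\Sigma_A+O(\lambda^2).\tag{15}$$

Lemma 4.1(iii) completes the proof of the claim.

*Step 3: existence and support.* We use the primal-dual witness method, as in [17], together with a continuity argument. Let $W^0$ equal $S$ at the pairs outside $\mathcal Z$ that lie within $A$ or within $B$. Let it equal $\Sigma^0-\bar H$ elsewhere. Then $W^0_{ii}=S_{ii}$ and $|W^0_{ij}-S_{ij}|\le\lambda_{ij}$. Also $\|W^0-\Sigma^0\|_1\le C\lambda$, so $W^0\succeq I/2$.

For $t\in[0,1]$, consider the weighted problem with input $(1-t)\Sigma^0+tS$ and weights $t\lambda_{ij}$, restricted to matrices vanishing on $\mathcal Z$. Its objective is strictly convex and is at least

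$$-\log\det\Theta+\operatorname{tr}\big[\{(1-t)\Sigma^0+tW^0\}\Theta\big]\ge-\log\det\Theta+\tfrac12\operatorname{tr}\Theta .$$

It therefore has a unique minimizer $\Theta_t$, continuous in $t$, with $\Theta_0=\Omega^0$.

Put $E_t=\Theta_t^{-1}-\Sigma^0$. The optimality conditions bound the entries of $E_t$ outside $\mathcal Z$ by $3\lambda$. By Step 2, the continuous function $|E_t|_\infty$ takes no value in $(3\lambda,4\lambda]$. It starts at zero, so Step 2 applies to $\Theta=\Theta_1$. In particular $|(\Theta^{-1}-S)_{ij}|<\lambda$ on $\mathcal Z$. Hence $\Theta$ is the unique minimizer of the unrestricted weighted problem.

*Step 4: propagation from the leaves.* Write $(\Theta^{-1}-S)_{AB}=\lambda Z$. Then $|Z_{ij}|\le1$, and $Z_{ij}=\operatorname{sgn}M_{ij}$ wherever $M_{ij}\ne0$. By (13), $G=H-\lambda Z+\Upsilon$ with $|\Upsilon|_\infty\le3\delta\lambda$. So (6) becomes

$$M_e+\lambda Z_e=H_e-\sum_\xi\gamma_\xi\widetilde M_{e\xi}\,\xi_\tau\xi_\tau^\top-f_e\sigma\sigma^\top+\Upsilon_e.\tag{16}$$

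We show by induction from the leaves that

$$\big|M_e+\lambda Z_e-\lambda[\phi]_\tau\big|_\infty\le\lambda/100.\tag{17}$$

Since $|\phi|\ge1.2$, inequality (17) forces $Z_e=[\psi]_\tau$.

At a leaf, $H_e=\lambda[\phi^\circ]_1$ and the sum in (16) is absent. At any other link $H_e=0$. Taking the $\sigma\sigma^\top$ component of (16) at a child link gives

$$\widetilde M_{e\xi}=-\lambda\hat\psi(\sigma)-f_{e\xi}+\widetilde\Upsilon_{e\xi}.$$

The first of these three terms contributes exactly $\lambda[\phi^\circ]_\tau$ to (16). For the second, the Cauchy–Schwarz and Bessel inequalities give $\sum_\xi|\gamma_\xi f_{e\xi}|\le20\epsilon_0^2M^*$. In both cases, by (14), the left side of (17) is at most

$$\epsilon_0^2\lambda/10+21\epsilon_0^2M^*+3\delta(m+1)\lambda<\lambda/100 .$$

This completes the induction.

Consequently $M_e$ is entrywise within $\lambda/100$ of $\lambda[\phi-\psi]_\tau$. Its entries are at most $0.81\lambda$ in absolute value, and each of its rows has mean at least $0.07\lambda$.

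The SCAD weights computed from $\Theta$ are therefore admissible again. The weights computed from zero are admissible. By induction, Steps 2–4 apply to every iterate $\widehat\Omega^{(h)}$ with $h\ge1$.

*Step 5: the portfolio.* Let $\Theta$ be any such iterate and put $v=\Theta\mathbf 1$. On $B$ we have $v_j=1+O(\lambda)$. For $i\in A$ at depth $\ell$, (15) gives

$$v_i=1+O(\lambda)+(M\mathbf 1)_i+(J\mathbf 1)_i .$$

By Step 4, and because $|\Theta_{BB}^{-1}M^\top\mathbf 1|_\infty\le C\lambda$,

$$0.07\,\lambda ar^{L-\ell}\le(M\mathbf 1)_i\le\lambda ar^{L-\ell},\qquad|(J\mathbf 1)_i|\le C\lambda^2r^{L-\ell}.$$

All entries of $v$ are thus positive, so $w_c(\Theta)=v/\mathbf 1^\top v$ for every $c$. The absolute entries of $M$ sum to at most $a\lambda p$, so $\mathbf 1^\top v=p\{1+O(\lambda)\}$.

Take $p_0$ large and let $i$ be an asset in the $A$-root. Then both $v_i-1$ and $p\,w_c(\Theta)_i-1$ are at least $\lambda r^L/C$. By $\Omega\mathbf 1=\mathbf 1$ and (1),

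$$\|\Theta-\Omega\|\ge\frac{\lambda r^L}{C\sqrt p},\qquad\mathcal E_c(\Theta)\ge\frac{\lambda^2r^{2L}}{Cp}.$$

Since $r^L\ge p^{1-\alpha/2}/C$, the theorem follows. ∎
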